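\documentclass[letterpaper,11pt]{article}
\usepackage{amsmath,amsfonts,amssymb,amsthm,mathtools}
\usepackage{algorithm}
\usepackage{algpseudocode}
\usepackage[margin=1in]{geometry}
\usepackage{cite}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{assumption}{Assumption}

\newcommand{\E}{\mathbb{E}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\Pdet}{\Pi_{\mathrm{det}}}
\newcommand{\Psta}{\Pi_{\mathrm{sta}}}
\newcommand{\Pall}{\Pi_{\mathrm{all}}}
\newcommand{\Jl}{\underline{J}}
\newcommand{\pen}{\mathrm{pen}}
\newcommand{\alg}{\texttt{Fed-Replay}}
\allowdisplaybreaks

\title{The Minimax Rate of Federated and Multi-Task Reinforcement Learning under Arbitrary Heterogeneity}
\author{Claude}
\date{Autonomous unpublished manuscript}

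\begin{document}
\maketitle

\begin{abstract}
We study $N$ agents whose Markov Decision Processes (MDPs) have $S$ states and $A$ actions and may differ arbitrarily in both rewards and dynamics. Each agent samples $m$ trajectories, and the agents seek one policy that maximizes their average value. For this problem, existing federated guarantees reach only a stationary point, carry a heterogeneity bias, or require a common transition kernel. We determine how close to the global optimum any algorithm can get. Up to logarithmic factors, and for $S$ and the effective horizon $H$ at least polylogarithmic, the minimax error over deterministic policies is
\[
\min\Big\{1,\ \sqrt{\tfrac{S^2A}{Nm}}+\tfrac{SA}{m}\Big\}\qquad (N\ge2,\ m\ge1).
\]
For stochastic (e.g., softmax) policies and $A\le S$, the same formula holds with $S^2A$ multiplied by $\min\{A,N,H\}$. Thus (i) a linear speedup to the global optimum is possible without gradient domination, coverage, or any similarity between environments; (ii) two different environments already cost a factor $S$ more data than one; and (iii) the speedup ends at a floor $SA/m$, which even a superpolynomial number of agents cannot remove. The upper bound is attained by a new algorithm, \alg, which is sample-efficient but not computationally efficient.
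\end{abstract}

\section{Introduction}
Reinforcement learning (RL) needs a great deal of data, and federated RL (FRL) proposes to spread this cost over many agents. The hope is a \emph{linear speedup}: with $N$ agents, each should need $N$ times fewer samples. Since different agents rarely face the same environment, the central question is whether this speedup survives heterogeneity. Zhu, Heath, and Mitra~\cite{zhu} showed that it does, with convergence to a globally optimal policy, when the agents share a transition kernel and the objective is gradient-dominated. When the kernels differ, their guarantee concerns only stationary points, as does that of~\cite{momentum}. Other global guarantees also need a common kernel~\cite{yang}, or hold up to an error set by the level of heterogeneity~\cite{jin22,labbi}. It has remained unclear which of these restrictions come from the algorithms and which belong to the problem. We answer this by \emph{finding the minimax rate of FRL with arbitrarily different environments, in all parameters, up to logarithmic factors.}

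\textbf{Our model.} We keep the objective and the sampling model of~\cite{zhu}. Each agent rolls out trajectories in its own discounted MDP, and a server looks for a policy that maximizes the average of the agents' values. We drop the common kernel and gradient domination. We also assume no generative model, no mixing, and no exploratory initial distribution. Our \textbf{contributions} are the following.

$\bullet$ \textbf{New algorithm.} \alg\ evaluates policies by replaying stored transitions. It decides what remains to be explored by polling a small random subset of the agents in each round. In this way the agents share the cost of \emph{certifying} exploration, although their environments are unrelated.

$\bullet$ \textbf{Linear speedup to the global optimum.} For any policy class of log-cardinality $d=\tilde O(SA)$, \alg\ has error $\tilde O(\sqrt{SAd/(Nm)}+SA/m)$ after $\tilde O(d)$ communication rounds (Theorem~\ref{thm:upper}). The bound has no heterogeneity parameter and no burn-in, and depends on the horizon only logarithmically.

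$\bullet$ \textbf{Matching lower bounds.} Both terms are necessary, even with unlimited communication and computation (Theorems~\ref{thm:lead}--\ref{thm:minimax}). For deterministic policies, accuracy $\varepsilon$ therefore takes
\[
m=\tilde\Theta\left(\frac{S^2A}{N\varepsilon^2}+\frac{SA}{\varepsilon}\right)
\]
trajectories per agent. In particular, no algorithm has a global guarantee of the form $\mathrm{poly}(S,A,H)/(Nm)^{\alpha}$ with $\alpha>0$. For history-dependent policies, we show that there is no speedup at all.

\textbf{Discussion of Related Work.} Maximizing an average of values over \emph{known} models is the multi-model MDP problem, which is NP-hard~\cite{steimle,buchholz}. The closest statistical results concern latent MDPs whose context is revealed in hindsight~\cite{kwon,zhou}. With $n$ episodes and transition support at most $\Gamma\le S$, the best regret bound there is $\tilde O(\sqrt{N\Gamma SAn}+NS^2A)$~\cite{zhou}. For $n=Nm$ and general kernels, this corresponds to error $\tilde O(\sqrt{S^2A/m})$, which does not improve with $N$. The lower bound of~\cite{zhou} is for history-dependent policies and leaves a factor $\sqrt\Gamma$ open; Theorem~\ref{thm:lead} closes this gap at $\Gamma=\Theta(S)$. The work~\cite{ye} bounds how many tasks must be drawn from a population, whereas our concern is the data needed from each task.

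Several of our tools come from earlier work. Synthesizing trajectories from stored transitions goes back to~\cite{fonteneau}. Wang, Du, Yang, and Kakade~\cite{wang20} used it for horizon-free learning in one MDP, together with a potential argument and the idea of re-running a list of policies to obtain independent data. Re-running is combined with conservative estimates in~\cite{chen26}. Our elimination step is a form of the halving argument~\cite{littlestone}. Our first lower bound uses moment matching for the absolute value~\cite{lepski,cai} on a tree like that in the reward-free lower bound of~\cite{jin20}. The second is in the spirit of the exponential lower bound in~\cite{kwon}, but must withstand many trajectories from the same, identified, environment.

\section{Problem Formulation}\label{sec:form}
We first fix the environments and policy classes, and then define the quantity to be determined.

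\noindent\textbf{RL setting.} Agent $i\in[N]$ has an unknown MDP $\cM_i=(\cS,\cA,R_i,P_i,\rho_i,\gamma)$. Here $|\cS|=S$, $|\cA|=A$, the reward $R_i$ takes values in $[0,1]$, $P_i$ is the transition kernel, and $\rho_i$ is the initial distribution. No relation between the $\cM_i$ is assumed. We write $H=1/(1-\gamma)$ for the effective horizon. The normalized local and global values of a policy $\pi$ are
\[
J_i(\pi)=(1-\gamma)\,\E_i^\pi\Big[\sum_{t\ge0}\gamma^tR_i(s_t,a_t)\Big]\in[0,1],
\qquad J(\pi)=\frac1N\sum_{i=1}^NJ_i(\pi).
\]

\noindent\textbf{Policy classes.} Let $\Pdet\subset\Psta\subset\Pall$ be the deterministic stationary, the stationary, and the history-dependent policies. A policy is not told which agent runs it. The softmax class is dense in $\Psta$ and $J$ is continuous on $\Psta$, so our results for $\Psta$ also hold for softmax policies.

\noindent\textbf{Goal.} In a \emph{protocol}, each agent $i$ samples at most $m$ trajectories of $\cM_i$, each started from $\rho_i$. The server then outputs a policy $\hat\pi$ in a given class $\Pi$. We want the minimax error
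\[
\cE(\Pi)=\inf_{\text{protocols}}\ \sup_{\cM_1,\dots,\cM_N}\ \E\Big[\sup_{\pi\in\Pi}J(\pi)-J(\hat\pi)\Big].
\]
Our lower bounds allow trajectories of any length and free sharing of all data. Our algorithm uses trajectories of length $K=\lceil H\log(2Nm)\rceil$. Let $J_i^K$ and $J^K$ denote the values with the sum restricted to $t<K$, so that $0\le J-J^K\le 1/(Nm)$. We put $\iota=\log(2SAHNm)$. The symbols $\tilde O,\tilde\Omega,\tilde\Theta$ hide powers of $\iota$, and $c,C$ denote positive universal constants. There are two main obstacles.

$\bullet$ \textbf{Effect of bias.} Averaging over agents reduces variance but not bias. Since only agent $i$ can sample $\cM_i$, its estimate of $J_i(\pi)$ must have a bias much smaller than its standard deviation. Optimistic or pessimistic local estimates do not have this property.

$\bullet$ \textbf{Effect of adaptive exploration.} A small bias requires coverage of the unknown optimal policy. Data that has guided exploration cannot simply be reused to certify coverage, and collecting fresh data at every agent for every check is too expensive.

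\noindent\textbf{Desiderata.} We want a protocol that overcomes both obstacles without losing any power of $S$, $A$, or $H$, and lower bounds which show that it cannot be improved.

\section{Federated Exploration and Evaluation by Replay}\label{sec:alg}
Fix a finite class $\Pi\subset\Pall$. \alg\ is stated in Algorithm~\ref{alg:main}. It has a local part, in which an agent simulates policies from stored data, and a collective part, which chooses the data to collect.

\textbf{Capacities and loads.} A \emph{site} is either a state-action pair or the special symbol $\mathsf{start}$. For a trajectory $\tau$ of length $K$, let $c_x(\tau)$ be its number of visits to site $x$, with $c_{\mathsf{start}}(\tau)=1$. Each agent keeps a \emph{list} of the exploration policies $\pi_1,\dots,\pi_n$ it has played and the resulting trajectories $\tau_1,\dots,\tau_n$. Given a threshold $B$, its \emph{capacity} at $x$ and the \emph{load} of a trajectory are
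\begin{equation}\label{eq:cap}
w(x)=\min\Big\{v\in\{1,2,4,\dots\}:\ \sum_{j\le n}\min\Big\{1,\frac{c_x(\tau_j)}{v}\Big\}<B\Big\},
\qquad
\phi_w(\tau)=\min\Big\{1,\max_x\frac{c_x(\tau)}{w(x)}\Big\}.
\end{equation}
Let $q_i(\pi)=\E_i^\pi[\phi_w(\tau)]$, where $w$ is the current capacity of agent $i$, and let $\bar q=\frac1N\sum_iq_i$. As a list grows, capacities can only increase, so $q_i(\pi)$ can only decrease.

\textbf{Decks and replays.} To collect a \emph{$\nu$-fold deck}, an agent runs every entry of its list $\nu$ more times. These runs are not added to the list. Each visit to $(s,a)$ produces a \emph{card} showing the reward and the next state, and each initial state is a card for $\mathsf{start}$. The cards of each site are stacked in order of collection, earliest on top.

A \emph{replay} of $\pi$ simulates $K$ steps of $\pi$, reading the next unread card of the relevant site at each step. If a single replay is about to read its $w(x)$-th card from some site $x$, it is \emph{cut}; it then has load $1$ and payoff $0$. Otherwise it produces a trajectory $\tau$, and has load $\phi_w(\tau)$ and payoff $(1-\gamma)\sum_{t<K}\gamma^tR_i(s_t,a_t)$. Successive replays of one policy continue down the stacks. Each new policy starts again from the top.

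To \emph{estimate loads}, agent $i$ collects a fresh $32$-fold deck. It replays each $\pi$ until the total load is at least $B$. If this takes $n_i(\pi)$ replays, it sets $\hat q_i(\pi)=B/n_i(\pi)$.

\textbf{Shared certification.} The server maintains the set $\Pi_t$ of policies not yet known to have small average load, and the agents explore with uniformly random members of $\Pi_t$. Each update of $\Pi_t$ needs fresh decks, but only a random fraction $p=r/T$ of the agents, the \emph{judges}, collect them. An agent is thus a judge about $r$ times in $T$ rounds. With a large universal constant $C_0$, the parameters are
\begin{equation}\label{eq:par}
\begin{gathered}
u=\lceil C_0\iota\rceil,\quad B=16u,\quad T=2\lceil\log_2|\Pi|\rceil+2B,\quad
\Phi=2B(SA+1)\big(1+\log_2(mK)\big),\\
\eta=\frac{\Phi+T}{m},\quad
r=\min\bigg\{T,\max\bigg\{B,\bigg\lceil\sqrt{\frac{BT}{N\eta}}\bigg\rceil\bigg\}\bigg\},\quad
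b=\Big\lfloor\frac{m}{300\,rT}\Big\rfloor,\quad \beta=\frac{72\,\Phi}{bT}.
\end{gathered}
\end{equation}
If $b=0$, if a stack runs out, or if an agent is about to exceed $m$ trajectories, the algorithm stops, sets $\Jl\equiv0$, and outputs any policy.

\begin{algorithm}[t]
\caption{\alg}\label{alg:main}
\begin{algorithmic}[1]
\State \textbf{Input:} finite class $\Pi$. Set $\Pi_1=\Pi$. All lists are empty.
\For{$t=1,\dots,T$, as long as $\Pi_t\neq\emptyset$}
\State Each agent, $b$ times, draws a uniform policy from $\Pi_t$, runs it once, and extends its list.
\State Each agent independently becomes a judge with probability $p=r/T$.
\State Each judge estimates loads and sends $\hat q_i$ to the server.
\State Server broadcasts $\Pi_{t+1}=\{\pi\in\Pi_t:\ \frac1{pN}\sum_{\text{judges }i}\hat q_i(\pi)>\beta\}$.
\EndFor
\State Every agent estimates loads once more and sets $k_i(\pi)=r\,n_i(\pi)$ for all $\pi\in\Pi$.
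\State Every agent collects a fresh $160r$-fold deck. It lets $\hat J_i(\pi)$ be the mean payoff of $k_i(\pi)$ replays of $\pi$, but stops and sets $\hat J_i(\pi)=0$ once their total load exceeds $9rB$. It sends $(\hat J_i,k_i)$.
\State Server outputs a maximizer $\hat\pi$ of
\[
\Jl(\pi)=\max\Big\{0,\ \frac1N\sum_i\hat J_i(\pi)-\pen(\pi)\Big\},\qquad
\pen(\pi)=\frac1N\Big(T\sum_i\frac1{k_i(\pi)}\Big)^{1/2}.
\]
\end{algorithmic}
\end{algorithm}

\section{Main Results}\label{sec:results}
\subsection{A key structural result}
The load controls both the bias of a replay and the amount of data it consumes. Neither relation involves the horizon.

\begin{proposition}\label{prop:key}
Fix an agent $i$, a capacity $w$, and a policy $\pi$. Suppose that every site has an infinite stack of independent cards drawn from $\cM_i$. Then:
\begin{enumerate}
\item[(i)] The (load, payoff) pairs of successive replays of $\pi$ are i.i.d. The mean load is $q_i(\pi)$, and the mean payoff lies in $[J_i^K(\pi)-q_i(\pi),\,J_i^K(\pi)]$.
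\item[(ii)] Replays of total load $\lambda$ read at most $\lambda w(x)$ cards from site $x$, and none if $w(x)=1$.
\end{enumerate}
\end{proposition}
\begin{proof}
A replay reads only unread cards. Given the earlier replays, it therefore has the law of a true trajectory $\tau$ of $\pi$, stopped at the cut. A cut occurs exactly when $\phi_w(\tau)=1$. So the load is $\phi_w(\tau)$, and the payoff is the return of $\tau$ times $\mathbf 1\{\phi_w(\tau)<1\}$. Returns lie in $[0,1]$ and $\Pr(\phi_w(\tau)=1)\le q_i(\pi)$, which gives (i). An uncut replay reads $c_x(\tau)\le\phi_w(\tau)w(x)$ cards from $x$, and every replay reads at most $w(x)-1$. This gives (ii).
\end{proof}

\subsection{Assumptions and main theorems}
Our upper bound needs no assumption on the environments.

\begin{theorem}[Linear speedup to the global optimum]\label{thm:upper}
Let $\Pi$ be finite, let $d=1+\log|\Pi|$, and put
\[
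\varepsilon_d=C\iota^3\left(\sqrt{\frac{(SA+d)\,d}{Nm}}+\frac{SA+d}{m}\right).
\]
\alg\ uses at most $m$ trajectories per agent and $O(d+\iota)$ communication rounds. For all $\cM_1,\dots,\cM_N$:
\begin{enumerate}
\item[(i)] with probability at least $1-1/(Nm)$, we have $\Jl(\pi)\le J^K(\pi)$ for all $\pi\in\Pi$;
\item[(ii)] for each $\pi\in\Pi$, we have $\E[J^K(\pi)-\Jl(\pi)]\le\varepsilon_d$.
\end{enumerate}
Consequently, $\E[\max_{\pi\in\Pi}J(\pi)-J(\hat\pi)]\le\varepsilon_d+2/(Nm)$.
\end{theorem}

The lower bounds need enough states and a long enough horizon to hold our constructions.

\begin{assumption}[Size]\label{ass:size}
We have $N\ge2$, $A\ge2$, $S\ge C_1\log^3(SAN)$, and $H\ge C_1\log^2(SAN)$, where $C_1$ is a sufficiently large universal constant.
\end{assumption}

\begin{theorem}[The price of different kernels]\label{thm:lead}
Under Assumption~\ref{ass:size}, for all $m\ge1$,
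\[
\cE(\Pi)\ge\frac{c}{\log^3S}\min\bigg\{1,\sqrt{\frac{S^2A\,G_\Pi}{Nm}}\bigg\},\qquad
G_\Pi=\begin{cases}1,&\Pi=\Pdet,\\ \min\{S,A,N,H\},&\Pi=\Psta,\\ N,&\Pi=\Pall.\end{cases}
\]
\end{theorem}

\begin{theorem}[The floor]\label{thm:floor}
Suppose Assumption~\ref{ass:size} holds and $N\ge32S\log A$. Then, for $\Pi\in\{\Pdet,\Psta\}$ and all $m\ge1$,
\[
\cE(\Pi)\ge c\min\Big\{1,\frac{SA}{m\log S\log N}\Big\}.
\]
This holds even if the agents have the same known reward and initial state, and their kernels differ by $O(\log S\log N/H)$ in total variation at every state-action pair.
\end{theorem}

These three theorems are proved in Section~\ref{sec:analysis}. Together they give our main result.

\begin{theorem}[Minimax rates]\label{thm:minimax}
Let $G=\min\{A,N,H\}$. Under Assumption~\ref{ass:size}, for all $m\ge1$,
\begin{align*}
\cE(\Pdet)&=\tilde\Theta\bigg(\min\bigg\{1,\sqrt{\frac{S^2A}{Nm}}+\frac{SA}m\bigg\}\bigg),\\
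\cE(\Psta)&=\tilde\Theta\bigg(\min\bigg\{1,\sqrt{\frac{S^2A\,G}{Nm}}+\frac{SA}m\bigg\}\bigg)\qquad\text{if }G\le S.
\end{align*}
The upper bounds need neither Assumption~\ref{ass:size} nor $G\le S$.
\end{theorem}
\begin{proof}
\emph{Lower bounds.} If $N\ge32S\log A$, combine Theorems~\ref{thm:lead} and~\ref{thm:floor}. Otherwise
$\sqrt{S^2A/(Nm)}\ge\min\{1,SA/m\}/\sqrt{32\log A}$, and Theorem~\ref{thm:lead} alone suffices.

\emph{Upper bounds.} For $\Pdet$, apply Theorem~\ref{thm:upper} with $d=1+S\log A$. For $\Psta$, we reduce to a finite class with $d=\tilde O(SG)$. This suffices because $G\le A$. Let $\pi^*$ maximize $J$ over $\Psta$.

Suppose first that $G=\min\{A,N\}$. Let $V_i$ and $Q_i$ be the value and action-value functions of $\pi^*$ in $\cM_i$. For each $s$, the vector $(V_i(s))_{i}\in\mathbb R^N$ is a convex combination of the vectors $(Q_i(s,a))_{i}$, $a\in\cA$. By Carath\'eodory's theorem, it is such a combination with weights $\pi'(\cdot|s)$ supported on at most $\min\{A,N+1\}\le2G$ actions. Each $V_i$ then solves the Bellman equation of $\pi'$, so $J(\pi')=J(\pi^*)$. Round $\pi'$, within its support, to multiples of $1/n$ with $n=AKNm$. This changes $J^K$ by at most $KA/n=1/(Nm)$. The class of all such sparse rounded policies has at most $(A(n+1))^{2GS}$ members, and we apply Theorem~\ref{thm:upper} to it.

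Now suppose that $G=H$. Run \alg\ on the $A^{SK}$ policies that map (time $t<K$, state) deterministically to an action. For $\pi\in\Psta$, let $\nu_\pi$ be the law of the map whose entries are drawn independently from $\pi(\cdot|s)$. A trajectory consults each entry at most once, so $J^K(\pi)=\E_{\nu_\pi}J^K$. Define $\Jl(\pi)=\E_{\nu_\pi}\Jl$. By averaging, properties (i) and (ii) of Theorem~\ref{thm:upper} hold on all of $\Psta$. A maximizer of $\Jl$ over $\Psta$ therefore obeys the final bound of that theorem.
\end{proof}

\noindent\textbf{Discussion.} If all environments are identical, pooling the data gives error $\tilde O(\sqrt{SA/(Nm)})$ up to lower-order terms~\cite{mvp}. Theorem~\ref{thm:minimax} shows that different kernels have two costs. First, the total amount of data must grow by a factor $S$ (or $SG$), already for $N=2$. It takes about $S$ heterogeneous agents to reach the error $\sqrt{SA/m}$ that a lone agent attains on its own problem. Second, each agent must pay a share that the others cannot cover. If $m\le SA/(\log S\log N)$, the error stays constant for every $N$ allowed by Theorem~\ref{thm:floor}. For example, take $A=2$, $m=1$, $S\asymp\log^3N$, $H\asymp\log^2N$, and let $N\to\infty$. This rules out any bound $\mathrm{poly}(S,A,H)/(Nm)^\alpha$. Global rates that depend on the data only through $Nm$ thus require either a structural hypothesis, as in~\cite{zhu}, or a lower limit on $m$.

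\textbf{Linear speedup.} For $\Pdet$, the speedup is linear until $N\approx m/A$. For $\Psta$, it begins at $N\approx\min\{A,H\}$ and lasts until $N\approx mG/A$. Beyond these points the error is about $SA/m$, the square of the single-agent rate.

For $\Pall$, Theorem~\ref{thm:lead} gives $\tilde\Omega(\min\{1,\sqrt{S^2A/m}\})$, so there is no speedup. That instance has fixed depth, so it is also an episodic latent MDP. Moreover, $n$ episodes with uniformly drawn contexts can be simulated with $m=O(n/N+\log(Nn))$. Outputting the policy of a random episode then shows that the regret in the model of~\cite{zhou} is $\tilde\Omega(\sqrt{NS^2An})$ for $n\ge NS^2A$, which matches their upper bound.

\textbf{Scope.} These results concern sample complexity. \alg\ enumerates $\Pi$, and its messages are tables indexed by $\Pi$. Some inefficiency is to be expected, since planning is NP-hard even for known models~\cite{steimle,buchholz}. We do not claim that the communication cost is optimal.

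\section{Analysis}\label{sec:analysis}
We use the following standard inequalities. Let $Z_j\in[0,1]$ be adapted random variables with conditional means $\mu_j$. Each of the two statements
\begin{align}
\textstyle\sum_{j\le n}Z_j&\le\textstyle2\sum_{j\le n}\mu_j+u\quad\text{for all }n,\label{eq:up}\\
\textstyle\sum_{j\le n}Z_j&\ge\textstyle\frac12\sum_{j\le n}\mu_j-u\quad\text{for all }n\label{eq:low}
\end{align}
holds with probability at least $1-e^{-u}$. They follow from $\E e^{Z}\le e^{2\E Z}$, $\E e^{-Z}\le e^{-\E Z/2}$, and the maximal inequality for nonnegative supermartingales.

\subsection{The upper bound}
\textbf{Sketch of proof.} An agent that serves as a judge $r$ times can afford a list of length about $m/r$. The total load along a list is at most $\Phi$, so in most rounds a typical surviving policy has load $O(r\eta)$. Each such round removes half of the survivors in expectation. Polling only a fraction $r/T$ of the agents can miss an average load of $\tilde O(T/(rN))$. The choice of $r$ balances these two terms and gives bias $\tilde O(\eta+\sqrt{T\eta/N})$. The last deck repeats the list about $r$ times, so shortening the list costs nothing in variance.

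From~\eqref{eq:par}, we have $B\le r\le T$ and
\begin{equation}\label{eq:r}
r\eta\le 2B\eta+\sqrt{BT\eta/N},\qquad\text{and}\qquad \frac{BT}{rN}\le r\eta\ \text{ if }r<T.
\end{equation}
Also $B=O(\iota)$, $T=O(d\iota)$, and $\eta=O(\iota^2(SA+d)/m)$. Hence any quantity that is $O(B\eta+\sqrt{BT\eta/N})$ is at most $\varepsilon_d$ for large $C$. If $b=0$, then $r\eta>1/300$, so $\varepsilon_d\ge1$ and there is nothing to prove. We therefore assume $b\ge1$, which gives $T\le m$ and $bT\ge m/(600r)$.

Call an event \emph{negligible} if its probability is at most $e^{-u}$ times a fixed polynomial in $2SAHNm$. For large $C_0$, the negligible events below have total probability at most $1/(Nm)$.

We can generate each deck by first drawing infinite independent stacks, and letting the $j$-th real visit to a site use the $j$-th card of its stack. The deck is then the top part of these stacks. In the \emph{idealized run}, replays may read beyond the top part and the budget $m$ is ignored. Proposition~\ref{prop:key} applies to every deck of the idealized run, conditionally on all that precedes it. The next three lemmas concern this run. The first shows that it agrees with the real one.

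\begin{lemma}\label{lem:deck}
Outside a negligible event, the idealized run reads only cards that were collected, and each agent uses at most $m$ trajectories.
\end{lemma}

\begin{lemma}\label{lem:est}
Fix $\pi$ and one load estimation by agent $i$. Given the past, $q_i(\pi)/4\le\hat q_i(\pi)\le3q_i(\pi)$ with probability at least $1-2e^{-u}$.
\end{lemma}

\begin{lemma}\label{lem:cover}
Fix $\pi\in\Pi$. Outside a negligible event, the final capacities satisfy $\bar q(\pi)=O(r\eta)$.
\end{lemma}

Lemmas~\ref{lem:est} and~\ref{lem:cover} treat one policy at a time. We never need load estimates that are accurate on all of $\Pi$ at once, which is why $B$ can be logarithmic.

\begin{proof}[Proof of Lemma~\ref{lem:deck}]
By~\eqref{eq:cap}, capacities never exceed $mK$, so they take at most $1+\log_2(mK)$ values. Fix an agent, a site $x$, and a value $v\ge2$. Let $Z(\tau)=\min\{1,2c_x(\tau)/v\}$, and let $\mu_j$ be the mean of $Z$ under the $j$-th listed policy. Whenever $w(x)=v$, minimality in~\eqref{eq:cap} gives $\sum_jZ(\tau_j)\ge B$. By~\eqref{eq:up} and $u=B/16$, we then have $\sum_j\mu_j\ge15B/32$. By~\eqref{eq:low}, the sum of $Z$ over the runs of a $\nu$-fold deck collected at such a time is at least $15\nu B/64-u\ge\nu B/8$. Since $c_x\ge vZ/2$, the deck has at least $\nu Bw(x)/16$ cards at $x$. Take a union bound over agents, sites, values, and the at most $T+2$ decks of each agent.

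A load estimate stops at total load at most $B+1\le2B$ and has $\nu=32$. A value estimate stops at total load at most $9rB+1\le10rB$ and has $\nu=160r$. By Proposition~\ref{prop:key}(ii), no stack runs out, for any policy.

Finally, by~\eqref{eq:up}, each agent is a judge at most $2r+u\le3r$ times. It then uses at most $bT(1+96r+32+160r)\le300\,rbT\le m$ trajectories.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:est}]
Write $q=q_i(\pi)$ and $n=n_i(\pi)$. Every load is at least $1/w(\mathsf{start})$, so $q>0$ and $n$ is finite. By~\eqref{eq:up}, $B\le2nq+B/16$, so $B/n\le3q$. By~\eqref{eq:low}, the first $\lceil3B/q\rceil$ replays have total load at least $3B/2-u\ge B$. Hence $n\le4B/q$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:cover}]
Let $\bar q_t$ denote $\bar q$ after the exploration step of round $t$, and let $a_t$ be the average of $\bar q_t$ over $\Pi_t$.

\textbf{Step 1: the total load is small.} Fix an agent, and let $w_{j-1}$ be its capacity just before it samples $\tau_j$. For a site $x$ and a value $v$, the definition~\eqref{eq:cap} gives
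\[
\sum_{j:\,w_{j-1}(x)=v}\min\{1,c_x(\tau_j)/v\}\le B+1,
\]
because the terms before the last one sum to less than $B$. Summing over $x$ and $v$ yields $\sum_j\phi_{w_{j-1}}(\tau_j)\le\Phi$. By~\eqref{eq:low}, the conditional means of these loads, taken before each policy is drawn, sum to at most $2\Phi+2u\le3\Phi$. In round $t$, each such mean is the average over $\Pi_t$ of the current $q_i$, which is at least its value at the end of the round. Averaging over agents gives, outside a negligible event,
\begin{equation}\label{eq:pot}
\textstyle b\sum_ta_t\le3\Phi.
\end{equation}

\textbf{Step 2: every policy is removed.} Call an executed round \emph{quiet} if $a_t\le\beta/12=6\Phi/(bT)$. Condition on everything before the judges of a quiet round are chosen. By Lemma~\ref{lem:est} and Markov's inequality, a given $\pi'\in\Pi_t$ survives with probability at most $2Ne^{-u}+3\bar q_t(\pi')/\beta$. The average of this bound over $\Pi_t$ is at most $1/2$. Thus $|\Pi_{t+1}|\,2^{Q_t}$ is a supermartingale, where $Q_t$ counts the quiet rounds up to $t$. The probability that some policy survives $T/2$ quiet rounds is therefore at most $|\Pi|2^{-T/2}\le2^{-B}$. If all $T$ rounds are executed, then~\eqref{eq:pot} forces at least $T/2$ of them to be quiet. So, outside a negligible event, every policy is removed in some round.

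\textbf{Step 3: the fixed policy is removed only when its load is small.} By Lemma~\ref{lem:est} and a union bound over agents and rounds, we may assume that $\hat q_i(\pi)\ge q_i(\pi)/4$ throughout. Applying~\eqref{eq:low} to the choice of judges, we may also assume that in every round
\[
\textstyle\sum_{\text{judges }i}q_i(\pi)\ge pN\bar q_t(\pi)/2-u.
\]
In the round $t$ that removes $\pi$, the left side is at most $4pN\beta$. If $p=1$, this says that $\bar q_t(\pi)\le4\beta$. If $p<1$, then~\eqref{eq:r} gives
\[
\bar q_t(\pi)\le8\beta+\frac{2u}{pN}=8\beta+\frac{BT}{8rN}\le8\beta+r\eta.
\]
Since $\beta=O(r\Phi/m)=O(r\eta)$ and $\bar q(\pi)$ never increases, the lemma follows.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
There are at most $T+1=O(d+\iota)$ rounds. By Lemma~\ref{lem:deck}, it suffices to study the idealized run. Condition on everything before the last decks, so that all $k_i(\pi)$ are fixed. Let $Y_i(\pi)$ be the mean payoff of $k_i(\pi)$ replays without early stopping, and let $Y=\frac1N\sum_iY_i$. By Proposition~\ref{prop:key}(i),
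\[
J^K(\pi)-\bar q(\pi)\le\E Y(\pi)\le J^K(\pi).
\]
The variable $Y(\pi)$ is a sum of independent terms whose squared ranges add up to at most $N^{-2}\sum_i1/k_i(\pi)$. By Hoeffding's inequality, $|Y(\pi)-\E Y(\pi)|\le\pen(\pi)$ for all $\pi\in\Pi$, except with probability $2|\Pi|e^{-2T}\le2e^{-B}$. Since $\hat J_i\le Y_i$, this proves (i).

For (ii), fix $\pi$ and discard the negligible events of Lemmas~\ref{lem:est} and~\ref{lem:cover}. Since $k_i(\pi)=rB/\hat q_i(\pi)$,
\[
k_i(\pi)\,q_i(\pi)\le4rB\qquad\text{and}\qquad \frac1{k_i(\pi)}\le\frac{3q_i(\pi)}{rB}.
\]
By the first bound and~\eqref{eq:up}, the total load of each agent's replays is at most $8rB+u\le9rB$ outside a negligible event. Then $\hat J_i(\pi)=Y_i(\pi)$ for all $i$. By the second bound and Lemma~\ref{lem:cover},
\[
\pen(\pi)^2\le\frac{3T\bar q(\pi)}{NrB}=O\Big(\frac{T\eta}{NB}\Big).
\]
Using~\eqref{eq:r}, we conclude that
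\[
J^K(\pi)-\Jl(\pi)\le\bar q(\pi)+2\,\pen(\pi)=O\big(B\eta+\sqrt{BT\eta/N}\big).
\]
The discarded events add at most $1/(Nm)\le\eta$ in expectation, which proves (ii).

Finally, let $\pi^*$ maximize $J$ over $\Pi$. Since $\Jl(\hat\pi)\ge\Jl(\pi^*)$,
\[
J(\pi^*)-J(\hat\pi)\le\frac1{Nm}+\big[J^K(\pi^*)-\Jl(\pi^*)\big]+\big[\Jl(\hat\pi)-J^K(\hat\pi)\big].
\]
Take expectations, and use (ii), (i), and $\Jl\le1$.
\end{proof}

\subsection{The price of different kernels}
\textbf{Sketch of proof.} A policy chooses one of about $SA$ arms, sees one of about $S$ signals, and must guess which of two agents it is serving. The best arm is the one whose two signal distributions are furthest apart in total variation. We hide that arm by matching moments, so that testing a single arm takes $\tilde\Omega(S/\varepsilon^2)$ samples. A stochastic policy can serve several groups of agents at once, and each group has its own hidden arm. Symbols introduced in this subsection and the next are local to them.

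\begin{lemma}\label{lem:mom}
For every integer $L\ge1$, there are symmetric distributions $\mu_0,\mu_1$ on $[-1,1]$ with equal moments up to order $2L+1$, such that $e_k=\E_{\xi\sim\mu_k}|\xi|$ satisfy $e_1\ge1/(800L^2)$ and $e_0\le e_1/100$.
\end{lemma}

\begin{lemma}\label{lem:tv}
Let $\Delta\in(0,1]$ and $n\Delta^2\le W$. Draw $\xi_1,\dots,\xi_W$ i.i.d.\ from $\mu_k$. Then draw $n$ independent pairs $(y,z)$, with $y$ uniform on $[W]$ and $z\in\{\pm1\}$ of mean $\Delta\xi_y$. The laws of these $n$ pairs for $k=0$ and $k=1$ are within $W2^{-L}$ in total variation.
\end{lemma}

\begin{proof}[Proof of Lemma~\ref{lem:mom}]
Let $t=1/(400L)$. Lagrange interpolation at the nodes $0^2,1^2,\dots,L^2$ gives $t^{2k}=\sum_{j=0}^L\lambda_jj^{2k}$ for $0\le k\le L$, where $\lambda_j=\prod_{l\ne j}(t^2-l^2)/(j^2-l^2)$. Here $\lambda_0>0$, and for $j\ge1$,
\[
|\lambda_j|\le\frac{t^2}{j^2}\prod_{1\le l\le L,\ l\ne j}\frac{l^2}{|j^2-l^2|}
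=\frac{t^2}{j^2}\cdot\frac{2(L!)^2}{(L-j)!\,(L+j)!}\le\frac{2t^2}{j^2}.
\]
The measures $\delta_t+\sum_j\lambda_j^-\delta_j$ and $\sum_j\lambda_j^+\delta_j$ thus have the same mass, which lies in $[1,2]$, and the same even moments up to order $2L$. After normalization, the first has mean at least $t/2$, and the second has mean at most $2t^2L=t/200$. Divide by $L$ and attach a random sign to obtain $\mu_1$ and $\mu_0$, respectively.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:tv}]
Condition on the sequence of $y$'s, and let $n_y$ be the number of occurrences of $y$. The blocks of signs belonging to different $y$ are independent. With respect to the uniform law, block $y$ has density
\[
\E\prod_{l\le n_y}(1+\Delta\xi z_l)=\sum_{I\subseteq[n_y]}\Delta^{|I|}\,\E[\xi^{|I|}]\prod_{l\in I}z_l.
\]
By orthonormality, the squared $L^2$ distance between its two versions is at most $\sum_{l\ge2L+2}\binom{n_y}{l}\Delta^{2l}$. Since $\E\binom{n_y}{l}\le(n/W)^l/l!$, this has expectation at most $\sum_{l\ge2L+2}1/l!\le4^{-L}$. The expected total variation distance of each block is therefore at most $2^{-L}$. Sum over $y$.
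\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lead}]
We treat $\Pdet$ and $\Psta$ first. Let $W=2^D$ be the largest power of two not exceeding $S/8$, and take $L=2D$ in Lemma~\ref{lem:mom}. By Assumption~\ref{ass:size},
\begin{equation}\label{eq:W}
W\ge2\cdot10^4,\qquad \log(WA)/W\le e_1/100,\qquad H\ge D+2.
\end{equation}
Let $M=1$ for $\Pdet$, and $M=\lfloor\min\{A/2,N/2,W/2,H/(D+2)\}\rfloor\ge1$ for $\Psta$. Put
\[
n=\Big\lceil\frac{10^4Nm}{MWA}\Big\rceil,\qquad
\Delta=\min\{1,\sqrt{W/n}\}\ \ge\ c\min\bigg\{1,\sqrt{\frac{S^2AM}{Nm}}\bigg\}.
\]

\textbf{Step 1: the instance.} The states are the nodes of a binary tree with $W$ leaves, the signals $(y,z)\in[W]\times\{\pm1\}$, and two absorbing states $\mathsf{good}$ and $\mathsf{bad}$. Any other states are unreachable. Trajectories start at the root. The reward is $1$ at $\mathsf{good}$, $0$ at $\mathsf{bad}$, and $1/2$ elsewhere.

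Form $M$ groups of agents. Each has $\lfloor N/(2M)\rfloor$ agents of sign $\sigma=+1$ and equally many of sign $\sigma=-1$. The groups contain a fraction $f\ge1/2$ of all agents; the others never leave the initial state. Group $g$ owns two actions $(g,+)$ and $(g,-)$. For an agent of group $g$ and sign $\sigma$, the transitions are as follows.
\begin{itemize}
\item At an internal node, the two owned actions lead to the two children. At a signal, $(g,\sigma)$ leads to $\mathsf{good}$ and $(g,-\sigma)$ leads to $\mathsf{bad}$. At both kinds of state, all other actions leave the state unchanged.
\item Each of the $WA$ pairs (leaf, action) is an \emph{arm}. Arm $j$ leads to $(y,z)$ with probability $(1+\sigma z\Delta\xi_{g,j,y})/(2W)$.
\end{itemize}
Each group has an independent, uniformly random special arm $j_g$. The $\xi_{g,j,y}$ are drawn independently, from $\mu_1$ if $j=j_g$ and from $\mu_0$ otherwise. Let $U_{g,j}=\frac1W\sum_y|\xi_{g,j,y}|$.

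\textbf{Step 2: values.} Let $p_{g,j}(\pi)$ be the probability that $\pi$ pulls arm $j$ in group $g$. It depends on neither $\sigma$ nor $\xi$, and $\sum_jp_{g,j}(\pi)\le1$. If the policy guesses $\hat\sigma$ and is absorbed at time $\tau$, its normalized return is $\frac12+\frac12\gamma^\tau\hat\sigma\sigma$; if it is never absorbed, we set $\gamma^\tau\hat\sigma=0$. The conditional mean $v(j,y,z)\in[-1,1]$ of $\gamma^\tau\hat\sigma$, given the arm and the signal, does not depend on $\sigma$. Averaging over $\sigma$, the mean value in group $g$ is
\begin{equation}\label{eq:val}
\frac12+\frac\Delta2\sum_jp_{g,j}(\pi)\,\frac1W\sum_y\xi_{g,j,y}\frac{v(j,y,+)-v(j,y,-)}2
\ \le\ \frac12+\frac\Delta2\sum_jp_{g,j}(\pi)U_{g,j}.
\end{equation}

\textbf{Step 3: a good policy exists.} Call $g$ \emph{isolated} if no other special arm has the same leaf as $j_g$. This has probability at least $1-M/W\ge1/2$ and is independent of $U_{g,j_g}$. Consider the stationary policy that, at each internal node and each signal, draws $g$ uniformly and plays an action owned by $g$. If $g$ is isolated, this action heads for the leaf of $j_g$, or guesses the sign of $z\xi_{g,j_g,y}$. Otherwise the action is $(g,+)$. At the leaf of an isolated group, the policy pulls that group's special arm. For $M=1$ this policy is deterministic.

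By~\eqref{eq:val}, a group that is not isolated has mean value $1/2$. In an isolated group, $\tau$ is independent of the signal and has mean $(D+1)M+1\le H$. Jensen's inequality gives $\E\gamma^\tau\ge\gamma^H\ge1/4$, so the group has mean value at least $\frac12+\Delta U_{g,j_g}/8$. Hence
\begin{equation}\label{eq:opt}
\E\sup_{\pi\in\Pi}J(\pi)\ge\frac12+\frac{f\Delta e_1}{16}.
\end{equation}

\textbf{Step 4: no protocol finds it.} Fix $g$, and generate the outcomes $(y,\sigma z)$ of each of its arms in advance. Consider a reference experiment in which arm $j_g$ also uses $\mu_0$. There, the whole interaction is independent of $j_g$, so $\E\,p_{g,j_g}(\hat\pi)\le1/(WA)$. The group makes at most $Nm/M$ pulls, so in the reference experiment it pulls $j_g$ more than $n$ times with probability at most $10^{-4}$. By Lemma~\ref{lem:tv}, the first $n$ outcomes of arm $j_g$ in the two experiments can be coupled to agree except with probability $W2^{-L}=1/W$. All other randomness can be shared. So in the true experiment,
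\[
\E\,p_{g,j_g}(\hat\pi)\le\frac1{WA}+10^{-4}+\frac1W\le2\cdot10^{-4}.
\]
By~\eqref{eq:W}, $\E U_{g,j_g}^2\le e_1^2+e_1/W\le2e_1^2$. The Cauchy--Schwarz inequality now gives $\E[p_{g,j_g}(\hat\pi)U_{g,j_g}]\le0.02\,e_1$. For the other arms, $\E e^{WU_{g,j}}\le e^{2We_0}$, and so
\[
\E\max_{j\ne j_g}U_{g,j}\le2e_0+\frac{\log(WA)}W\le0.03\,e_1.
\]
By~\eqref{eq:val}, $\E J(\hat\pi)\le\frac12+f\Delta e_1/40$. Comparing with~\eqref{eq:opt}, the expected error is at least $\Delta e_1/60$. Since $e_1\ge c/\log^2S$ and $M\ge cG_\Pi/\log S$, the first two cases follow.

\textbf{Step 5: history-dependent policies.} Take $M=\lfloor N/2\rfloor$, and define $n$ and $\Delta$ as before. All groups now own the same two actions. At internal nodes and signals, every other action is a copy of the first one. As in~\cite{zhou}, we let the first states reveal information about the environment: before reaching the root, each agent passes through $\lceil\log_2M\rceil$ layers of two states that spell out its group $g$, but not its sign. A history-dependent policy can read $g$, pull $j_g$, and guess as in Step~3, for every group, within $O(\log(SN))\le H$ steps. So~\eqref{eq:opt} still holds. Steps~2 and~4 did not use stationarity and apply unchanged.
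\end{proof}

\subsection{The floor}
\textbf{Sketch of proof.} Each agent has private random bits on the edges of a known layered graph. The only structure common to the agents is that the bits along one secret path have even parity. An agent's data carries no trace of this until the agent has crossed \emph{every} edge of the path. If it can cross only a quarter of the edges in each layer, that event is exponentially unlikely in the depth. We make the graph reachable with probability about $SA/m$, so that no agent can cross more.

\begin{proof}[Proof of Theorem~\ref{thm:floor}]
Let $D=\lceil\log_2S\rceil$, $k=\lceil\log_2(32N)\rceil$, $L=k(D+1)$, and $W=\lfloor(S-3)/(2L)\rfloor$. By Assumption~\ref{ass:size}, $W\ge2k$ and $\zeta:=L/(H-1)\le1$. Put $p=\min\{1,WA/(24m)\}$, and identify $\cA$ with $\{0,\dots,A-1\}$.

\textbf{Step 1: the instance.} The states are an initial state, absorbing states $\mathsf{good}$ and $\mathsf{bad}$, and triples $(h,y,z)\in[L]\times\mathbb Z_W\times\{0,1\}$. The reward is $1$ at $\mathsf{good}$ and $0$ elsewhere. The initial state leads to $(1,0,0)$ with probability $p$, and to $\mathsf{bad}$ otherwise.

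Agent $i$ has a bit $x_i(h,y,a)$ on each \emph{edge} $(h,y,a)$. Under action $a$, the state $(h,y,z)$ stays unchanged with probability $1-\zeta$. With probability $\zeta$, the agent \emph{crosses} the edge $(h,y,a)$ and moves to
\[
\big(h+1,\ Ay+a\bmod W,\ z\oplus x_i(h,y,a)\big).
\]
For $h=L$, this target is read as $\mathsf{good}$ if its last coordinate is $0$, and as $\mathsf{bad}$ otherwise. Any two kernels differ by at most $\zeta=O(\log S\log N/H)$ in total variation.

Draw a key $\kappa\in\cA^L$ uniformly. Playing $\kappa_h$ in layer $h$ crosses a path of $L$ edges that does not depend on the bits. Given $\kappa$, the tables $x_i$ are i.i.d., and each is uniform subject to having even parity along this path.

For $\pi\in\Psta$, let $f_i(\pi)$ be the probability of reaching $\mathsf{good}$ from $(1,0,0)$ in $\cM_i$. The waiting times are independent of the edges crossed, and their sum has mean $L/\zeta=H-1$. By Jensen's inequality,
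\[
J_i(\pi)=p\,\omega f_i(\pi)\quad\text{for a constant }\omega\ge\gamma^H\ge1/4.
\]
The deterministic policy that plays $\kappa_h$ in layer $h$ has $f_i=1$ for every $i$.

\textbf{Step 2: a sparse edge set rarely contains the path.} Fix a set with at most $WA/4$ edges in each layer. Split the layers into $k$ consecutive blocks of length $D+1$, and condition on the entries of $\kappa$ before a given block. The position $y$ in the last layer of the block is then a constant plus a uniform element of $\{0,\dots,A^D-1\}$, modulo $W$. Since $A^D\ge W$, each position has probability at most $2/W$. The action in that layer is uniform and independent of the position. So the last edge of the block lies in the set with probability at most $1/2$. Hence the whole path lies in the set with probability at most $2^{-k}$.

\textbf{Step 3: the output is nearly independent of the key.} Consider a reference experiment in which all bits are independent and fair. In both experiments, reveal a bit when its edge is first crossed. In the true experiment, each newly revealed bit is fair unless its edge is the last uncrossed edge of the key path for that agent. We can therefore couple the two experiments so that they agree unless, in the reference experiment, some agent crosses the entire path.

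In the reference experiment, the interaction is independent of $\kappa$. Each trajectory that enters the graph crosses at most one edge per layer. An agent's number of entries is dominated by a binomial variable of mean at most $WA/24$. By the Chernoff bound, it exceeds $WA/4$ with probability at most $2^{-WA/4}\le2^{-k}$. By Step~2, the coupling fails with probability at most $2N2^{-k}\le1/16$.

\textbf{Step 4: without the key, the value is low.} For a fixed policy $\pi$, let $F_\kappa(\pi)=\E[f_1(\pi)\mid\kappa]$. Apply the same coupling to one trajectory started at $(1,0,0)$. With fair bits it reaches $\mathsf{good}$ with probability $1/2$. So $F_\kappa(\pi)$ is at most $1/2$ plus the probability that $\pi$, with fair bits, crosses the path of $\kappa$. These probabilities sum to one over all keys. Together with Step~3, this gives
\[
\E F_\kappa(\hat\pi)\le\frac12+A^{-L}+\frac1{16}\le\frac58.
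\]
It remains to exclude that $\hat\pi$ exploits the particular tables $x_i$. A trajectory crosses at most one edge out of each state, so $f_i$ and $F_\kappa$ are affine in each $\pi(\cdot|s)$. The supremum of $\frac1N\sum_if_i-F_\kappa$ over $\Psta$ is thus attained at one of the $A^S$ deterministic policies. Given $\kappa$, the $f_i$ are i.i.d.\ with values in $[0,1]$. By Hoeffding's lemma and the maximal inequality for sub-Gaussian variables,
\[
\E\sup_{\pi\in\Psta}\Big[\frac1N\sum_if_i(\pi)-F_\kappa(\pi)\Big]\le\sqrt{\frac{S\log A}{2N}}\le\frac18.
\]
Therefore $\E\frac1N\sum_if_i(\hat\pi)\le3/4$, and the expected error is at least $p\,\omega/4\ge p/16$. Since $W\ge cS/(\log S\log N)$, the theorem follows.
\end{proof}

\section{Conclusion}
We determined, up to logarithmic factors, how much data is needed to learn the best common policy for arbitrarily different MDPs. Collaboration gives a linear speedup to the global optimum with no structural assumptions. In the worst case, different dynamics multiply the total data by a factor of order at least $S$, and leave each agent a cost of order $SA/\varepsilon$ that cannot be shared. Two questions remain open: the rate for stochastic policies when $S<\min\{A,N,H\}$, and the least communication with which the minimax rate can be attained.

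\end{document}
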